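\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\T}{\top}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\tE}{\tilde{\mathbb{E}}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\lh}{\hat{\Lambda}}
\newcommand{\lb}{\bar{\Lambda}}
\newcommand{\lmi}{\lambda_{\min}}
\newcommand{\tp}{\tilde{\phi}}
\newcommand{\bs}{\bar{s}}
\newcommand{\be}{\bar{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Infinite-Horizon Offline Control When Only the Optimal Policy Has Low Distribution Shift: Sharp Threshold and Algorithm}
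\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a policy has a $Q$-function that is linear in $d$ features, and that its next-state feature covariance is at most $C$ times the covariance of the offline data. Chen, Scherrer and Bartlett showed that such a policy can be evaluated whenever $\gamma^2C<1$, where $\gamma$ is the discount rate. We ask whether an \emph{unknown optimal} policy can be learned when both assumptions hold for that policy alone. The threshold for this problem is exactly $\gamma^2C=1/2$. If $\gamma^2C\ge1/2$, infinite data determine neither the optimal value nor a good policy, even with perfectly conditioned features. On instances where the data do determine the optimal value, computing it is NP-hard under randomized reductions. If $\gamma^2C<1/2$, one semidefinite program of polynomial size estimates the optimal $Q$-function, although least-squares value iteration can diverge for arbitrarily small $\gamma^2C$. For small $\eps$, the minimax sample complexity of estimating the optimal value of a state within $\eps$ is $\Theta\big(\frac{C_0d}{(1-\gamma)^2(1-2\gamma^2C)^2\eps^2}\big)$, where $C_0$ measures the coverage of the optimal action at that state. The semidefinite program attains this rate.
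\end{abstract}

\section{Introduction}\label{sec:intro}

Offline reinforcement learning has two basic tasks. In \emph{evaluation}, we estimate the value of a given policy from logged transitions. In \emph{control}, we look for an optimal policy and its value. With linear function approximation, neither task is tractable merely because the relevant $Q$-function is linear and the data have a well-conditioned feature covariance matrix $\Lambda$ \citep{wang,amortila20,zanette}.

For evaluation, a simple additional condition is enough. Let $\lb$ be the covariance of the features that the target policy selects at the next states in the data. The policy has \emph{low distribution shift} if $\lb\preceq C\Lambda$ with $\gamma^2C<1$. Chen, Scherrer and Bartlett \citep{csb} proved that Least-Squares Policy Evaluation then has polynomial sample complexity. Their proof uses no property of any other policy. In particular, a learner who is told an optimal policy with low shift can estimate a linear $Q^*$.

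We study what happens when the learner is not told the policy. We assume that $Q^*$ is linear and that some optimal policy has low shift. Every other policy may have a nonlinear $Q$-function and arbitrarily large shift. Our answer is that control tolerates exactly half as much shift as evaluation.

\paragraph{Lower Bound}
For $\gamma^2C\ge1/2$, we construct two deterministic problems with two actions and $\Lambda=I_d/d$ that generate the same data but have different optimal values and policies (Theorem~\ref{thm:impossible}). Thus even $\lb\preceq\Lambda$ is insufficient for control once $\gamma\ge1/\sqrt2$. For $\gamma^2C<1/2$, we prove a sample complexity lower bound that grows as $(1-2\gamma^2C)^{-2}$ (Theorem~\ref{thm:rate}). The constant $1/2$ is also a computational threshold: from there on, the problem is hard even if the law of the data is given exactly and determines $Q^*$ (Theorem~\ref{thm:np}).

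\paragraph{Upper Bound}
For every $\gamma^2C<1/2$, we give a polynomial-time algorithm whose error matches the lower bound up to a universal constant (Theorem~\ref{thm:upper}). The idea is to impose on the candidate solution the same low shift condition that the true solution satisfies. This constraint is not convex, but a semidefinite relaxation of it loses nothing in the threshold. The error bound does not depend on the number of actions, needs no gap between action values, and tolerates misspecification.

\paragraph{Paper Organization}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} states the model. Sections~\ref{sec:lower} and~\ref{sec:upper} contain the lower and upper bounds with their proofs. Section~\ref{sec:conclusion} closes with two open questions.

\section{Related Work}\label{sec:related}

Low distribution shift was introduced for finite-horizon evaluation in \citep{wang} and adapted to discounted problems in \citep{csb}. Later work on evaluation replaced it by weaker conditions on the cross-covariance of consecutive features, namely stability and invertibility \citep{perdomo} and feature-dynamics coverage \citep{amortila26}. Remark~\ref{rem:cross} shows that stability of an optimal policy, however strong, does not suffice for control.

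For control, realizability together with concentrability is insufficient in general \citep{foster}. Positive results add Bellman completeness or an approximate form of it \citep{jin,golowich}, realizability for all policies \citep{tkachuk,zheng}, or a strong coverage condition on all actions and transitions \citep{xie}. Results that use $Q^*$-realizability and coverage of a single policy assume a realizable class of weights together with a gap or regularization \citep{chenjiang,uehara}. The recent framework of \citep{liu} improves these results and allows completeness or low Bellman rank in place of the weights. We make none of these assumptions.

Apart from \citep{csb}, the closest results are convergence conditions for linear $Q$-learning. \citep{melo} imposed a covariance inequality of the low shift type on the greedy policy of \emph{every} parameter. \citep{zchen} proved finite-sample bounds when $\gamma^2\bE\max_a(\phi(s,a)^\T\theta)^2<\bE(\phi(s,a)^\T\theta)^2$ for every $\theta\ne0$. The conditions in \citep{lim} for a unique solution and for global convergence also range over all parameters. \citep{laan} used contraction at the soft-optimal policy to prove local convergence of a reweighted fitted $Q$-iteration. To our knowledge, no earlier work gives a global guarantee from a covariance condition on the optimal policy alone, or identifies the threshold for such a condition.

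We use several known ideas. The pair of features $\gamma e$ and $e$ in our hard instances comes from \citep{amortila20}, and the averaging of basis vectors comes from \citep{wang,csb}. Bounding a difference of two maxima through the two maximizers is standard \citep{munos,melo}. Multiplying linear constraints is the technique of \citep{sherali}. Turning a proof of identifiability into a semidefinite program, with the moment assumption imposed on the candidate, is the approach of \citep{hopkins,kothari} in robust statistics.

\section{Preliminaries}\label{sec:prelim}

Let $[N]=\{1,\dots,N\}$. We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|v\|_A^2=v^\T Av$, and $\preceq$ for the semidefinite order.

\paragraph{Infinite-Horizon Reinforcement Learning}
A Markov decision process (MDP) has a state space $\cS$, a set $\cA(s)$ of at most $K$ actions at each state, a transition kernel $P$, random rewards in $[-1,1]$, and a discount rate $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. The optimal $Q$-function is the unique bounded solution of
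\begin{equation}\label{eq:bellman}
Q^*(s,a)=\bE[r+\gamma V^*(\bs)\mid s,a],\qquad V^*(s)=\max_aQ^*(s,a),
\end{equation}
where $r$ is the reward and $\bs$ is the next state. It satisfies $|Q^*|\le H$. A stationary, possibly randomized, policy is optimal if it plays only maximizers of $Q^*(s,\cdot)$ at every state $s$. The value function of a policy $\pi$ is $V^\pi$.

\paragraph{Linear Function Approximation}
The learner knows a feature map $\phi(s,a)\in\bR^d$. For a distribution $q$ on $\cA(s)$, let $\phi(s,q)=\sum_aq(a)\phi(s,a)$, and define $Q^*(s,q)$ in the same way.

\begin{assumption}[Linear $Q^*$]\label{as:linear}
There is $\theta^*\in\bR^d$ such that $\|\phi(s,a)\|_2\le1$ and $|Q^*(s,a)-\phi(s,a)^\T\theta^*|\le\zeta$ for all $(s,a)$.
\end{assumption}

We take $\zeta=0$ everywhere except in Theorem~\ref{thm:upper} and its proof.

\paragraph{Offline Reinforcement Learning}
The data are $N$ independent tuples $(s_i,a_i,r_i,\bs_i)$. The pair $(s_i,a_i)$ has distribution $\mu$, and the MDP generates the reward and next state. A state $s_0$ is given. For an optimal policy $\pi^*$, write $\tp(s)=\phi(s,\pi^*(\cdot\mid s))$ and
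\[
\Lambda=\bE[\phi(s_1,a_1)\phi(s_1,a_1)^\T],\qquad
\lb=\bE[\tp(\bs_1)\tp(\bs_1)^\T],\qquad
\lb_0=\tp(s_0)\tp(s_0)^\T.
\]
The following is Assumption~3 of \citep{csb}, imposed on one policy that the learner does not know.

\begin{assumption}[Low distribution shift of an optimal policy]\label{as:shift}
For constants $C\in(0,1/\gamma^2)$ and $C_0>0$, some optimal policy satisfies $\lb\preceq C\Lambda$ and $\lb_0\preceq C_0\Lambda$.
\end{assumption}

An \emph{instance} consists of an MDP, a feature map, $\mu$ and $s_0$. If $\Lambda$ is invertible, the second inequality holds at every state with $C_0=1/\lmi(\Lambda)$. Since $\tr\Lambda\le1$, the best-conditioned case is $\Lambda=I_d/d$. Throughout, we write
\[
\eta=1-2\gamma^2C.
\]

\section{Lower Bound}\label{sec:lower}

In this section $m=d-1$, the standard basis of $\bR^d$ is $e_0,e_1,\dots,e_m$, and $\be=m^{-1/2}\sum_{j\in[m]}e_j$. The index $j$ ranges over $[m]$ and $\sigma$ over $\{-1,1\}$. A state has one action unless we list several. Every construction contains an absorbing state $\bot$ with zero feature and zero reward. In each case we verify realizability by checking \eqref{eq:bellman}.

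\begin{thm}\label{thm:impossible}
Suppose that $\gamma^2C\ge1/2$ and $(d-1)\gamma^2\ge1$, and let $\alpha=\min\{1,\sqrt{C_0/d}\}$. There are two instances satisfying Assumptions~\ref{as:linear} and~\ref{as:shift}, with deterministic rewards and transitions, $K=2$ and $\Lambda=I_d/d$, such that the following holds for every $N$.
\begin{enumerate}
\item Every estimator $\hat V$ has $\bP[|\hat V-V^*(s_0)|\ge\alpha/2]\ge1/2$ on one of them.
\item Every learned policy $\hat\pi$ has $\bE[V^*(s_0)-V^{\hat\pi}(s_0)]\ge\alpha/2$ on one of them.
\end{enumerate}
If both inequalities in the hypothesis are strict, each instance has a unique optimal policy.
\end{thm}

\begin{rem}[The hard regime]
The condition on $d$ is the hard regime $d\gamma^2>1$ of \citep{csb}, up to one coordinate. Some such condition is necessary. When $\Lambda=I_d/d$, the population update of least-squares value iteration is $\gamma\sqrt d$-Lipschitz, so it converges to $\theta^*$ if $d\gamma^2<1$.
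\end{rem}

\begin{rem}[Realizability for all policies]
Assumption~1 of \citep{csb} is stated for all policies, although their upper bound uses it only for the target policy. The distinction matters here. Suppose that all $Q$-functions are linear and $\Lambda\succ0$. Then the law of the data determines which policies have low shift, and it determines the $Q$-function of each of them. The pointwise maximum of these functions is $Q^*$. Under this stronger assumption, $Q^*$ is therefore identifiable for all $\gamma^2C<1$.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:impossible}]
Set $c=1/(\gamma\sqrt m)$ and $\kappa=\min\{\gamma\sqrt{2C},\gamma\sqrt m,2\}$, so that $1\le\kappa\le2$ and $c\kappa\le1$. The instance indexed by $\omega\in\{-1,1\}$ is as follows.
\begin{center}
\begin{tabular}{llll}
\hline
State and action & Feature & Reward & Next state\\
\hline
$o$ & $e_0$ & $1$ & $\bot$\\
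$x_{j,\sigma}$ & $\sigma e_j$ & $\gamma c(1-\kappa)$ & $y_\sigma$\\
$y_\sigma$, go & $c\kappa\sigma\be$ & $c\kappa\sigma\omega$ & $\bot$\\
$y_\sigma$, stop & $-c(2-\kappa)e_0$ & $-c(2-\kappa)$ & $\bot$\\
$s_0$, go & $\alpha\be$ & $\alpha\omega$ & $\bot$\\
$s_0$, stop & $0$ & $0$ & $\bot$\\
\hline
\end{tabular}
\end{center}
All features and rewards are bounded by $1$. Let $\mu$ put mass $1/d$ on $o$ and $1/(2d)$ on each $x_{j,\sigma}$. Then $\Lambda=I_d/d$, and neither the features nor the law of the data depends on $\omega$.

At $y_\omega$ the optimal action is go. At $y_{-\omega}$ the action stop is optimal, and it is the only optimal action if $\kappa>1$. In both cases $V^*(y_\sigma)=c(\sigma\omega+\kappa-1)$. Hence
\[
Q^*(x_{j,\sigma})=\gamma c(1-\kappa)+\gamma c(\sigma\omega+\kappa-1)=\sigma\omega/\sqrt m,
\]
and Assumption~\ref{as:linear} holds with $\theta^*=e_0+\omega\be$. Each $y_\sigma$ is the next state with probability $m/(2d)$, so
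\[
\lb=\frac{mc^2}{2d}\left(\kappa^2\be\be^\T+(2-\kappa)^2e_0e_0^\T\right)\preceq\frac{\kappa^2}{2\gamma^2}\Lambda\preceq C\Lambda.
\]
Also $\lb_0\preceq\alpha^2d\Lambda\preceq C_0\Lambda$.

The two values of $V^*(s_0)$ are $\alpha$ and $0$, which proves the first claim. If the learner plays go at $s_0$ with overall probability $t$, its expected losses on the two instances are $\alpha(1-t)$ and $\alpha t$. This proves the second claim.
\end{proof}

The factor $1/2$ has a simple source. The ambiguity about $\omega$ passes through both $y_1$ and $y_{-1}$, while each optimal policy selects a feature in the direction $\be$ at only one of them.

\begin{rem}[Stability does not replace low shift]\label{rem:cross}
Let $\Gamma=\gamma\Lambda^{-1/2}\bE[\phi(s_1,a_1)\tp(\bs_1)^\T]\Lambda^{-1/2}$. For evaluation it suffices that $\Gamma$ have spectral radius less than $1$ \citep{perdomo}. For control, even a nilpotent $\Gamma$ with arbitrarily small norm $\tau\in(0,1]$ does not make $Q^*$ identifiable.

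To see this, take $m\gamma^2\ge9$ and $\kappa=1$ above, and put $\theta^*=e_0+\tau\omega\be$. Change the feature of stop at $y_\sigma$ to $-c(\sigma\be+2\tau e_0)$, and let all actions at $y_\sigma$ and $s_0$ have reward $\phi^\T\theta^*$. Then $V^*(y_\sigma)=c\tau\sigma\omega$, so $Q^*=\phi^\T\theta^*$, and the data still do not depend on $\omega$. An optimal policy plays go at $y_\omega$ and stop at $y_{-\omega}$, and it has $\Gamma=\tau\omega\be e_0^\T$.
\end{rem}

We next show how the error grows as $\gamma^2C$ approaches $1/2$ from below.

\begin{thm}\label{thm:rate}
Suppose that $\gamma^2C<1/2$ and $d\ge60$. Let $p=\min\{1/C_0,\,C/(C+H^2)\}$ and $N\ge dH^2/(\gamma^2\eta^2p)$. For every estimator $\hat V$, there is an instance satisfying Assumptions~\ref{as:linear} and~\ref{as:shift}, with $\lmi(\Lambda)\ge\gamma^2p/(4d)$, on which
\[
|\hat V-V^*(s_0)|\ge\frac{1}{200(1-\gamma)(1-2\gamma^2C)}\sqrt{\frac{C_0d}{N}}
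\]
with probability at least $1/3$.
\end{thm}

\begin{rem}
For evaluation, the leading term of the error does not depend on $d$ \citep{amortila26}. The factor $\sqrt d$ above is therefore a cost of optimization. Our instance has $\lceil e^{(d-1)/12}\rceil$ actions at $s_0$ and at most two actions elsewhere.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Set $\kappa=\gamma\sqrt{2C}\in(0,1)$, so that $\eta=1-\kappa^2$. Define
\[
\alpha=\sqrt{C_0p}\le1,\qquad
h=\frac{H}{48\gamma\eta}\sqrt{\frac{m}{pN}}\le\frac1{48},\qquad
\nu=\frac{2\gamma h(2-\kappa-\kappa^2)}{H}.
\]
Since $2-\kappa-\kappa^2\le2\eta$, we have $0<\nu\le\frac1{12}\sqrt{m/(pN)}\le\frac1{12}$. Let $K=\lceil e^{m/12}\rceil$. The vectors $b^1,\dots,b^K\in\{-1,1\}^m$ will be chosen later.

\emph{Construction.} For $\omega\in\{-1,1\}^m$, put $\theta^\omega=He_0+2h\sum_j\omega_je_j$. The features are as follows, where $z\in\{-1,1\}$.
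\begin{center}
\begin{tabular}{lll}
\hline
State and action & Feature & $\phi^\T\theta^\omega$\\
\hline
$o_z$ & $ze_0$ & $zH$\\
$o$ & $e_0/H$ & $1$\\
$x_{j,\sigma}$ & $\gamma\sigma e_j/2$ & $\gamma h\sigma\omega_j$\\
$y_{j,\sigma,z}$, go & $(ze_0+\kappa\sigma e_j)/2$ & $zH/2+\kappa h\sigma\omega_j$\\
$y_{j,\sigma,z}$, stop & $(z/2-\kappa^2h/H)e_0$ & $zH/2-\kappa^2h$\\
$s_0$, action $k\in[K]$ & $\frac{\alpha\gamma}{2m}\sum_jb_j^ke_j$ & $\alpha\gamma h\langle b^k,\omega\rangle/m$\\
\hline
\end{tabular}
\end{center}
The state $o_z$ is absorbing with reward $z$. The state $o$ has reward $1$ and moves to $\bot$. An action at $y_{j,\sigma,z}$ or $s_0$ whose entry in the last column is $t$ has reward $t/H$ and moves to $o_{\pm1}$ with probability $(1\pm t/H)/2$. Its value is $t/H+\gamma t=t$.

At $x_{j,\sigma}$, draw independent signs $z$ and $z'$. Both have mean $0$ if $\sigma=\omega_j$ and mean $-\nu$ otherwise. The reward is $\gamma(1-\kappa)h+z'/2$ and the next state is $y_{j,\sigma,z}$. All features and rewards are bounded by $1$. Let $\mu$ put mass $1-p$ on $o$ and $p/(2m)$ on each $x_{j,\sigma}$.

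\emph{Realizability.} At $y_{j,\sigma,z}$ the optimal action is go if $\sigma=\omega_j$ and stop otherwise. In the first case $Q^*(x_{j,\sigma})=\gamma(1-\kappa)h+\gamma\kappa h=\gamma h$. In the second case, the identity $1+\gamma H=H$ gives
\[
Q^*(x_{j,\sigma})=\gamma h(1-\kappa-\kappa^2)-\nu H/2=-\gamma h.
\]
Thus $Q^*=\phi^\T\theta^\omega$.

\emph{Low shift.} We have $\Lambda=\diag\big(\frac{1-p}{H^2},\frac{\gamma^2p}{4m}I_m\big)$. The matrix $\lb$ is also diagonal, because $z$ has mean zero whenever go is optimal. Its entries satisfy
\[
\lb_{jj}=\frac{p}{2m}\cdot\frac{\kappa^2}{4}=C\Lambda_{jj},\qquad
\lb_{00}\le p\le\frac{C(1-p)}{H^2}=C\Lambda_{00}.
\]
In particular $\Lambda_{00}\ge p/C>2\gamma^2p$, so $\lmi(\Lambda)=\gamma^2p/(4m)$. Every action at $s_0$ has $\|\phi(s_0,k)\|_{\Lambda^{-1}}^2=\alpha^2/p=C_0$. Hence Assumption~\ref{as:shift} holds.

\emph{Indistinguishability.} Let $P_\omega$ be the law of the dataset. It does not depend on $b=(b^1,\dots,b^K)$. Two sign distributions with means in $\{0,-\nu\}$ satisfy $1+\chi^2\le(1-\nu^2)^{-1}$. Therefore, for all $\omega$ and $\omega'$,
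\[
1+\chi^2(P_\omega\|P_{\omega'})\le\left(1-p+p(1-\nu^2)^{-2}\right)^N\le e^{4Np\nu^2}\le e^{m/36}.
\]
Let $\bar P$ be the average of all $P_\omega$, and let $P_b=K^{-1}\sum_kP_{b^k}$. By convexity, $\chi^2(P_\omega\|\bar P)\le e^{m/36}$. If the $b^k$ are independent and uniform, then
\[
\bE_b\,\chi^2(P_b\|\bar P)=K^{-1}\bE_\omega\,\chi^2(P_\omega\|\bar P)\le e^{-m/18}.
\]
We can therefore fix $b$ so that the total variation distance between $P_b$ and $\bar P$ is at most $\frac12e^{-m/36}$.

Put $v=\alpha\gamma h$. If $\omega$ is one of the $b^k$, then $V^*(s_0)=v$. If $\omega$ is uniform, Hoeffding's inequality gives $V^*(s_0)\le v/2$ except with probability at most $Ke^{-m/8}\le2e^{-m/24}$. Suppose that $P_\omega[|\hat V-V^*(s_0)|\ge v/4]<1/3$ for every $\omega$. Then the event $\{\hat V>3v/4\}$ has probability more than $2/3$ under $P_b$ and at most $1/3+2e^{-m/24}$ under $\bar P$. This forces
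\[
\tfrac13<2e^{-m/24}+\tfrac12e^{-m/36},
\]
which is false for $m\ge59$. Finally, $v/4=\frac{H}{192\eta}\sqrt{C_0m/N}\ge\frac{H}{200\eta}\sqrt{C_0d/N}$.
\end{proof}

Our last lower bound concerns instances with no statistical ambiguity. Call a finite table of features and a law for one sample \emph{identifying} if they come from an instance that satisfies Assumptions~\ref{as:linear} and~\ref{as:shift}, and all such instances have the same $Q^*$.

\begin{thm}\label{thm:np}
Fix a rational $\gamma$ and a constant $C$ with $1/2\le\gamma^2C<1$, and let $C_0=3d/\gamma^2$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm estimates $V^*(s_0)$ within $1/2$ with probability $2/3$ on all identifying inputs. This remains true when $K=2$, $\lmi(\Lambda)\ge\gamma^2/(3d)$, and rewards and transitions are deterministic.
\end{thm}

\begin{proof}
By \citep{vv}, if a randomized polynomial-time algorithm finds the satisfying assignment of every 3-CNF formula that has exactly one, then $\mathrm{NP}=\mathrm{RP}$. Take such a formula in $m$ variables, with solution $\omega\in\{-1,1\}^m$. Represent a literal by $\pm e_j$, and let $\ell_k$ be the sum of the three literals of clause $k$. We use three groups of states.
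\begin{itemize}
\item The state $o$ has feature $e_0$ and reward $1$, and moves to $\bot$.
\item The state $x_{j,\sigma}$ has feature $\gamma\sigma e_j$ and reward $0$, and moves to $y_{j,\sigma}$. There, go has feature $\sigma e_j$ and stop has feature $-e_0$.
\item The state $z_k$ has feature $0$ and reward $0$, and moves to $z_k'$. There, the two actions have features $0$ and $-(e_0+\ell_k)/4$.
\end{itemize}
Let $\mu$ put mass $1/3$ on $o$, spread mass $1/3$ uniformly over the $x_{j,\sigma}$, and spread mass $1/3$ uniformly over the $z_k$. This specifies the input without reference to $\omega$, and $\Lambda=\frac13\diag(1,\gamma^2I_m/m)$.

To obtain a valid instance, set $\theta^*=e_0+\sum_j\omega_je_j$. Give each action at $y_{j,\sigma}$ and $z_k'$ the reward $\phi^\T\theta^*$ and the next state $\bot$. Every clause is satisfied, so $\ell_k^\T\theta^*\ge-1$ and $V^*(z_k')=0$. Also $V^*(y_{j,\sigma})=\sigma\omega_j$. Hence $Q^*=\phi^\T\theta^*$. An optimal policy plays go at $y_{j,\omega_j}$, stop at $y_{j,-\omega_j}$, and the action with zero feature at $z_k'$. It has $\lb=\frac16\diag(1,I_m/m)\preceq C\Lambda$.

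Conversely, let $\theta=(\theta_0,\dots,\theta_m)$ be the parameter of any valid instance with this input. Equation \eqref{eq:bellman} at $o$ gives $\theta_0=1$. At $x_{j,\sigma}$ it gives $\sigma\theta_j=\max\{\sigma\theta_j,-1\}$, so $|\theta_j|\le1$. If $|\theta_j|<1$, every optimal policy plays go at both $y_{j,1}$ and $y_{j,-1}$. Then $\gamma^2\lb_{jj}\ge\Lambda_{jj}$, contrary to $\gamma^2C<1$. Thus $\theta_j=\pm1$ for all $j$. Equation \eqref{eq:bellman} at $z_k$ gives $\ell_k^\T\theta\ge-1$, which says that clause $k$ is satisfied. Therefore $\theta=\theta^*$ and the input is identifying.

Since $V^*(y_{j,1})=\omega_j$, we recover $\omega$ by running the algorithm with $s_0=y_{j,1}$ for each $j$ and taking majorities over repeated runs.
\end{proof}

\section{Upper Bound}\label{sec:upper}

We now assume $\gamma^2C<1/2$. The natural analogue of the algorithm in \citep{csb} is least-squares value iteration, which repeatedly regresses $r_i+\gamma\max_a\phi(\bs_i,a)^\T\theta$ on $\phi(s_i,a_i)$. Assumption~\ref{as:shift} does not control it.

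\begin{rem}\label{rem:lsvi}
For every $\beta\in(0,1)$ and $(d-1)\gamma^2\ge16$, there is an instance satisfying Assumptions~\ref{as:linear} and~\ref{as:shift} with $\Lambda=I_d/d$, $C_0=d$ and $\gamma^2C=\beta^2$ on which least-squares value iteration, started at zero and given infinite data, diverges.
\end{rem}

\begin{proof}[Proof of Remark~\ref{rem:lsvi}]
Use $m$, $\be$, $c$ and $o$ from the proof of Theorem~\ref{thm:impossible}, and set $\theta^*=e_0+\be/2$. Let $\mu$ be uniform on $o,x_1,\dots,x_m$. The state $x_j$ has feature $e_j$ and reward $(1+\beta)/(2\sqrt m)$, and moves to $y$. The two actions at $y$ have features $-c\beta\be$ and $c(3\be-(\frac32+\beta)e_0)$, have rewards $-c\beta/2$ and $-c\beta$, and lead to $\bot$. Then $Q^*=\phi^\T\theta^*$, the first action is optimal, and $\gamma^2\lb=\beta^2\be\be^\T/d$. The $k$th iterate is $\theta^*+t_k\be$, where $t_1=\beta/2$ and $t_{k+1}\ge3t_k-\beta/2$. Hence $t_k\ge(1+3^{k-1})\beta/4$.
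\end{proof}

Our algorithm comes from a uniqueness argument. Suppose that $\theta$ is a fixed point of the population iteration and has a greedy policy $\pi$ whose shift constant is also at most $C$. With $\Delta=\theta-\theta^*$,
\[
\tp(\bs)^\T\Delta\le\max_a\phi(\bs,a)^\T\theta-V^*(\bs)\le\phi(\bs,\pi(\cdot\mid\bs))^\T\Delta.
\]
The square of the middle term is at most the sum of the squares of the outer terms. Least-squares projection does not increase $L^2$ norms, so $\|\Delta\|_\Lambda^2\le2\gamma^2C\|\Delta\|_\Lambda^2$ and $\|\Delta\|_\Lambda=0$. It therefore suffices to find a fixed point whose greedy policy has low shift. We now relax this nonconvex search.

Write $\phi_i=\phi(s_i,a_i)$, $\psi_{i,a}=\phi(\bs_i,a)$ and $r=(r_1,\dots,r_N)^\T$. Let $\Phi$ have rows $\phi_i^\T$. For $\lambda\ge0$, put $\lh=\Phi^\T\Phi+\lambda I_d$ and $W=\lh^{1/2}$. The variables are $\theta\in\bR^d$, $u,w\in\bR^N$, and real numbers $q_{i,a}$ for $a\in\cA(\bs_i)$ with $\sum_aq_{i,a}=1$. Here $q_i$ stands for the policy at $\bs_i$, $w_i$ for its value, and $u_i$ for an upper bound on the values of all actions. Define
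\[
g_i=\sum_aq_{i,a}\psi_{i,a},\qquad
\rho=W\theta-\lh^{-1/2}\Phi^\T(r+\gamma u),\qquad
L=\|\rho\|_2^2+\gamma^2\|u-w\|_2^2.
\]
With the data fixed, we optimize over distributions of $(\theta,u,w,q)$ with finite second moments. Writing $\tE$ for the expectation under such a distribution, the program is
\begin{align}
\text{minimize}\quad&\tE L\nonumber\\
\text{subject to}\quad&\tE\left[q_{i,a}(u_i-\psi_{i,b}^\T\theta)\right]\ge0&&\text{for all $i\in[N]$ and $a,b\in\cA(\bs_i)$},\label{eq:greedy}\\
&\gamma^2\sum_{i\in[N]}\tE(w_i-g_i^\T v)^2\le\tfrac12\tE\|W(\theta-v)\|_2^2&&\text{for all }v\in\bR^d.\label{eq:shift}
\end{align}
Eliminate one $q_{i,a}$ for each $i$, and let $M$ be the second-moment matrix of $(1,\theta,u,w,q)$. Every positive semidefinite $M$ with top left entry $1$ arises from a Gaussian distribution. The objective and \eqref{eq:greedy} are linear in $M$. Constraint \eqref{eq:shift} says that a quadratic polynomial in $v$, with coefficients linear in $M$, is nonnegative. This is one linear matrix inequality of order $d+1$. We thus have a semidefinite program in a matrix of order at most $1+d+N(K+1)$.

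\begin{algorithm}
\caption{Semidefinite Value Fitting}\label{alg:sdp}
\begin{algorithmic}[1]
\State Find $\tE$ satisfying \eqref{eq:greedy} and \eqref{eq:shift} with $\tE L$ within $1$ of the infimum
\State $\hat\theta\gets\tE\theta$
\State At a queried state $s$, let $\mathcal P(s)$ be the set of distributions $q$ on $\cA(s)$ with $\|\phi(s,q)\|_{\lh^{-1}}^2\le2C_0/N$
\State Return the maximum $\hat V(s)$ and a maximizer $\hat\pi(\cdot\mid s)$ of $\phi(s,q)^\T\hat\theta$ over $q\in\mathcal P(s)$
\end{algorithmic}
\end{algorithm}

The output is arbitrary if $\lh$ is singular or one of the programs is infeasible.

\begin{thm}\label{thm:upper}
Suppose that Assumptions~\ref{as:linear} and~\ref{as:shift} hold with $\zeta\ge0$ and $\eta=1-2\gamma^2C>0$. Let $\delta\in(0,1)$, suppose that $\lambda+N\lmi(\Lambda)\ge76\eta^{-2}\log(3d/\delta)$, and put
\[
\eps_N=\frac{100}{\eta}\left(\frac{1}{1-\gamma}\sqrt{\frac{d+\log(3/\delta)}{N}}+\sqrt{\frac\lambda N}\,\|\theta^*\|_2+2\zeta\right).
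\]
With probability at least $1-\delta$, Algorithm~\ref{alg:sdp} satisfies
\[
\|\hat\theta-\theta^*\|_\Lambda\le\eps_N,\qquad|\hat V(s_0)-V^*(s_0)|\le\sqrt{C_0}\,\eps_N+\zeta.
\]
If $\tp(s)\tp(s)^\T\preceq C_0\Lambda$ at every state, as is the case for $C_0=1/\lmi(\Lambda)$, then on the same event
\[
V^*(s)-V^{\hat\pi}(s)\le\frac{2(\sqrt{C_0}\,\eps_N+\zeta)}{1-\gamma}\qquad\text{for all }s\in\cS.
\]
Given rational inputs and any $B\ge\max\{1,\|\theta^*\|_2\}$, a vector $\hat\theta$ with these guarantees can be computed in time polynomial in $N$, $d$, $K$, $\log B$ and the bit length of the inputs.
\end{thm}

\begin{rem}[Sample complexity]
Let $\zeta=0$. The choice $\lambda=0$ requires no knowledge of $C$. It achieves $|\hat V(s_0)-V^*(s_0)|\le\eps$ with
\[
N=O\left(\frac{C_0(d+\log(1/\delta))}{(1-\gamma)^2\eta^2\eps^2}+\frac{\log(3d/\delta)}{\eta^2\lmi(\Lambda)}\right).
\]
Fix $d\ge60$ and $0<\lambda_0\le\gamma^2p/(4d)$, with $p$ as in Theorem~\ref{thm:rate}. Consider all instances that satisfy both assumptions and have $\lmi(\Lambda)\ge\lambda_0$. By Theorems~\ref{thm:rate} and~\ref{thm:upper}, for all sufficiently small $\eps$ the minimax sample complexity at success probability $3/4$ is
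\[
\Theta\left(\frac{C_0d}{(1-\gamma)^2(1-2\gamma^2C)^2\eps^2}\right),
\]
with universal constants. Without a lower bound on $\lmi(\Lambda)$, take $\lambda=76\eta^{-2}\log(3d/\delta)$. The second term in $N$ is then replaced by $C_0\|\theta^*\|_2^2\log(3d/\delta)/(\eta^4\eps^2)$.
\end{rem}

\subsection{Proof of Theorem~\ref{thm:upper}}

Fix the policy $\pi^*$ from Assumption~\ref{as:shift} and write $\bar\phi_i=\tp(\bs_i)$. We compare the solution of the program with the reference point
\[
\theta=\theta^*,\qquad u_i^\circ=\max_a\psi_{i,a}^\T\theta^*,\qquad w_i^\circ=\bar\phi_i^\T\theta^*,\qquad q_{i,a}^\circ=\pi^*(a\mid\bs_i).
\]
Let $\rho^\circ$ and $L^\circ$ be the values of $\rho$ and $L$ at this point. For a vector $F$ that depends on the variables, write $\tn F=(\tE\|F\|_2^2)^{1/2}$. The first lemma is deterministic.

\begin{lem}\label{lem:sdp}
Suppose that $\lh\succ0$ and
\begin{equation}\label{eq:empirical}
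\gamma^2\sum_{i\in[N]}\bar\phi_i\bar\phi_i^\T\preceq\left(\frac12-\frac\eta4\right)W^\T W.
\end{equation}
Then the point mass at the reference point is feasible. Moreover, every feasible $\tE$ satisfies
\[
\|W(\tE\theta-\theta^*)\|_2\le\frac8\eta\left(\sqrt{2\tE L}+\sqrt{2L^\circ}\right).
\]
\end{lem}

\begin{proof}
At the reference point, both factors in \eqref{eq:greedy} are nonnegative. There we also have $w_i-g_i^\T v=\bar\phi_i^\T(\theta^*-v)$, so \eqref{eq:empirical} implies \eqref{eq:shift}.

Now let $\tE$ be feasible. Put $\Delta=\theta-\theta^*$, $D=\tn{W\Delta}$, and
\[
X_i=u_i-g_i^\T\theta^*,\qquad Y_i=u_i-u_i^\circ,\qquad Z_i=\bar\phi_i^\T\theta-u_i^\circ.
\]
Because $\sum_aq_{i,a}=1$, we have
\[
X_i-Y_i=\sum_aq_{i,a}(u_i^\circ-\psi_{i,a}^\T\theta^*),\qquad
Y_i-Z_i=\sum_b\pi^*(b\mid\bs_i)(u_i-\psi_{i,b}^\T\theta).
\]
The numbers $u_i^\circ-\psi_{i,a}^\T\theta^*$ and $\pi^*(b\mid\bs_i)$ are nonnegative, and they are constants under $\tE$. So $\tE[(X_i-Y_i)(Y_i-Z_i)]$ is a nonnegative combination of the left sides of \eqref{eq:greedy}. The identity
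\[
X_i^2+Z_i^2-Y_i^2=(X_i+Z_i-Y_i)^2+2(X_i-Y_i)(Y_i-Z_i)
\]
now gives
\begin{equation}\label{eq:sandwich}
\tn Y^2\le\tn X^2+\tn Z^2.
\end{equation}

Let $X_i'=w_i-g_i^\T\theta^*$ and $Z_i'=\bar\phi_i^\T\Delta$. Constraint \eqref{eq:shift} at $v=\theta^*$ gives $\gamma^2\tn{X'}^2\le D^2/2$. Hypothesis \eqref{eq:empirical} gives $\gamma^2\tn{Z'}^2\le(1/2-\eta/4)D^2$. Moreover, $X=X'+(u-w)$ and $Z=Z'-(u^\circ-w^\circ)$. Applying the triangle inequality to the stacked vector $(X,Z)$ in \eqref{eq:sandwich}, we obtain
\begin{equation}\label{eq:Y}
\gamma\tn Y\le\sqrt{1-\eta/4}\,D+\gamma\tn{u-w}+\gamma\|u^\circ-w^\circ\|_2.
\end{equation}

By the definition of $\rho$,
\[
W\Delta=\rho-\rho^\circ+\gamma\lh^{-1/2}\Phi^\T Y.
\]
We have $\|\lh^{-1/2}\Phi^\T\|_2\le1$ because $\Phi^\T\Phi\preceq\lh$. Together with \eqref{eq:Y}, this yields
\begin{align*}
D&\le\sqrt{1-\eta/4}\,D+\left(\tn\rho+\gamma\tn{u-w}\right)+\left(\|\rho^\circ\|_2+\gamma\|u^\circ-w^\circ\|_2\right)\\
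&\le(1-\eta/8)D+\sqrt{2\tE L}+\sqrt{2L^\circ}.
\end{align*}
Rearranging and using $\|W\tE\Delta\|_2\le D$ completes the proof.
\end{proof}

Both \eqref{eq:empirical} and $L^\circ$ involve only the fixed pair $(\theta^*,\pi^*)$, so we need no uniform convergence over policies. We use the following two tail bounds.

\begin{lem}[Matrix Bernstein, Theorem 1.4 of \citep{tropp}]\label{lem:bernstein}
Let $U_1,\dots,U_N$ be independent, centered, symmetric $d\times d$ matrices with $\lambda_{\max}(U_i)\le R$ and $\|\sum_i\bE U_i^2\|_2\le\sigma^2$. For all $t\ge0$,
\[
\bP\Big[\lambda_{\max}\Big(\sum_iU_i\Big)\ge t\Big]\le d\exp\left(-\frac{t^2/2}{\sigma^2+Rt/3}\right).
\]
\end{lem}

\begin{lem}[Theorem 2.1 of \citep{hsu}]\label{lem:hsu}
Let $\xi$ be a random vector with $\bE e^{v^\T\xi}\le e^{\sigma^2\|v\|_2^2/2}$ for all $v$. Let $A$ be a fixed matrix and $\Sigma=A^\T A$. For $t>0$, with probability at least $1-e^{-t}$,
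\[
\|A\xi\|_2^2\le\sigma^2\left(\tr\Sigma+2\sqrt{t\tr(\Sigma^2)}+2t\|\Sigma\|_2\right).
\]
\end{lem}

\begin{lem}[Matrix concentration]\label{lem:conc}
Under the hypotheses of Theorem~\ref{thm:upper}, with probability at least $1-2\delta/3$, inequality \eqref{eq:empirical} holds and $\lh\succeq\frac56(N\Lambda+\lambda I_d)\succ0$.
\end{lem}

\begin{proof}
Put $S=N\Lambda+\lambda I_d$ and $\ell=\lmi(S)\ge76\eta^{-2}\log(3d/\delta)$. Define
\[
F_i=S^{-1/2}\phi_i\phi_i^\T S^{-1/2},\qquad G_i=\gamma^2S^{-1/2}\bar\phi_i\bar\phi_i^\T S^{-1/2}.
\]
These matrices lie between $0$ and $I_d/\ell$. We have $\sum_i\bE F_i\preceq I_d$, and Assumption~\ref{as:shift} gives $\sum_i\bE G_i\preceq\gamma^2CI_d\preceq I_d$. Hence Lemma~\ref{lem:bernstein} applies to $\bE F_i-F_i$ and to $G_i-\bE G_i$ with $R=\sigma^2=1/\ell$. At $t=\eta/6$, each failure probability is at most $de^{-\eta^2\ell/76}\le\delta/3$. Outside these two events,
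\[
\lh\succeq\left(1-\frac\eta6\right)S,\qquad
\gamma^2\sum_i\bar\phi_i\bar\phi_i^\T\preceq\left(\gamma^2C+\frac\eta6\right)S=\left(\frac12-\frac\eta3\right)S.
\]
Since $\frac12-\frac\eta3\le(\frac12-\frac\eta4)(1-\frac\eta6)$, inequality \eqref{eq:empirical} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first bound $L^\circ$. Let $\xi_i=r_i+\gamma V^*(\bs_i)-Q^*(s_i,a_i)$, and condition on all pairs $(s_i,a_i)$. The $\xi_i$ are then independent and centered, and each lies in an interval of length $2H$. By Hoeffding's lemma, Lemma~\ref{lem:hsu} applies with $\sigma=H$. When $\lh\succ0$, the matrix $\lh^{-1/2}\Phi^\T$ has rank at most $d$ and norm at most $1$. Therefore, with probability at least $1-\delta$, the conclusions of Lemma~\ref{lem:conc} hold together with
\[
\|\lh^{-1/2}\Phi^\T\xi\|_2\le H\sqrt{3(d+\log(3/\delta))}.
\]
We work on this event.

Assumption~\ref{as:linear} gives $|u_i^\circ-V^*(\bs_i)|\le\zeta$. It also gives $|w_i^\circ-V^*(\bs_i)|\le\zeta$, since $\pi^*$ is optimal. Hence $\|u^\circ-w^\circ\|_2\le2\zeta\sqrt N$, and
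\[
\rho^\circ=\lh^{-1/2}\left(\lambda\theta^*-\Phi^\T\xi+\Phi^\T\xi'\right),\qquad
\xi_i'=\phi_i^\T\theta^*-Q^*(s_i,a_i)+\gamma(V^*(\bs_i)-u_i^\circ),
\]
with $|\xi_i'|\le2\zeta$. Set
\[
E=H\sqrt{d+\log(3/\delta)}+\sqrt\lambda\,\|\theta^*\|_2+2\zeta\sqrt N\ge1.
\]
Since $\|\lambda\lh^{-1/2}\theta^*\|_2\le\sqrt\lambda\|\theta^*\|_2$, we obtain $\sqrt{L^\circ}\le\|\rho^\circ\|_2+\|u^\circ-w^\circ\|_2\le2E$.

The reference point is feasible, so the algorithm has $\tE L\le L^\circ+1\le9E^2$. Lemma~\ref{lem:sdp} gives $\|\hat\theta-\theta^*\|_{\lh}\le40\sqrt2E/\eta$. Using $\lh\succeq N\Lambda/2$, we conclude that
\begin{equation}\label{eq:final}
\|\hat\theta-\theta^*\|_\Lambda\le\sqrt{\frac2N}\,\|\hat\theta-\theta^*\|_{\lh}\le\frac{80E}{\eta\sqrt N}\le\eps_N.
\end{equation}

Next, let $\eps=\sqrt{C_0}\,\eps_N+\zeta$ and consider a state with $\tp(s)\tp(s)^\T\preceq C_0\Lambda$. Then $\tp(s)\tp(s)^\T\preceq(2C_0/N)\lh$, so $\pi^*(\cdot\mid s)\in\mathcal P(s)$ and $\max_{q\in\mathcal P(s)}Q^*(s,q)=V^*(s)$. For every $q\in\mathcal P(s)$, the Cauchy--Schwarz inequality and \eqref{eq:final} give
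\[
|\phi(s,q)^\T\hat\theta-Q^*(s,q)|\le\sqrt{2C_0/N}\,\|\hat\theta-\theta^*\|_{\lh}+\zeta\le\eps.
\]
It follows that $|\hat V(s)-V^*(s)|\le\eps$ and $Q^*(s,\hat\pi(\cdot\mid s))\ge V^*(s)-2\eps$. If the latter holds at every state, then $\sup_s(V^*-V^{\hat\pi})(s)\le2\eps+\gamma\sup_s(V^*-V^{\hat\pi})(s)$, which is the policy bound.

It remains to solve the program in finite precision. The moment matrix of the reference point has trace at most $5NB^2$, so we add the constraint $\tr M\le6NB^2$. With $\tau=1/(12NKB^2)$, we replace the right side of \eqref{eq:greedy} by $-\tau$ and add $\tau(1+\|v\|_2^2)$ to the right side of \eqref{eq:shift}. All coefficients are rational, since the square roots of $\lh$ cancel.

The feasible set is now bounded. Adding a small isotropic Gaussian perturbation to the reference point makes all inequalities strict. Thus the set contains a ball, within the matrices with top left entry $1$, whose radius is inverse polynomial in $N$, $d$, $K$, $B$ and $1+\lambda$. The ellipsoid method \citep{gls} therefore finds a feasible point within $1$ of the optimum in the stated time.

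In the proof of Lemma~\ref{lem:sdp}, the relaxation adds at most $4NKB\tau$ to the right side of \eqref{eq:sandwich}, and at most $\tau(1+B^2)$ to the bound on $\gamma^2\tn{X'}^2$. It therefore adds at most $1$ to the right side of \eqref{eq:Y}. The constant $80$ in \eqref{eq:final} becomes at most $80+8\sqrt2<100$, so all conclusions remain valid.
\end{proof}

\begin{rem}[Shift relative to a baseline]
If the features span the constant function, then $C\ge1$ and Theorem~\ref{thm:upper} requires $\gamma<1/\sqrt2$. A known baseline can remove this restriction. Let $f:\cS\to\bR^d$ be known and bounded, for example the mean feature of the logging policy. Put $A=\bE[\phi_1(\phi_1-\gamma f(\bs_1))^\T]$. In place of Assumption~\ref{as:shift}, suppose that $\Lambda\succ0$ and
\[
2\gamma^2\,\bE\left[(\tp(\bs_1)-f(\bs_1))(\tp(\bs_1)-f(\bs_1))^\T\right]\prec A^\T\Lambda^{-1}A.
\]
For $f=0$ this is the condition $\gamma^2C<1/2$. It holds at any discount rate if $A$ is invertible and $\tp$ is close enough to $f$.

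Run the program with $\lambda=0$, with $\psi_{i,a}-f(\bs_i)$ in place of $\psi_{i,a}$, and with $W=\lh^{-1/2}\sum_i\phi_i(\phi_i-\gamma f(\bs_i))^\T$. The proof of Lemma~\ref{lem:sdp} does not use the form of $W$, so it applies with $\bar\phi_i-f(\bs_i)$ in place of $\bar\phi_i$. We again have $\rho^\circ=-\lh^{-1/2}\Phi^\T\xi$. By the law of large numbers, $W^\T W/N\to A^\T\Lambda^{-1}A\succ0$, and \eqref{eq:empirical} eventually holds for some fixed $\eta>0$. Hence $\hat\theta-\theta^*=O(N^{-1/2})$ in probability.
\end{rem}

\section{Conclusion}\label{sec:conclusion}

With a linear $Q^*$, low distribution shift of one optimal policy suffices for offline control exactly when $\gamma^2C<1/2$. Below this threshold, a semidefinite program estimates the optimal value at the minimax rate. At and above it, the problem is unidentifiable in general and computationally hard on identifiable instances. We leave two questions open. The first is whether the threshold can be reached in polynomial time when a large action set is available only through a linear optimization oracle. The second is whether the factor $d$ in the sample complexity remains necessary when the number of actions is bounded.

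\end{document}
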